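# Reachability under state constraints for upper semicontinuous convex-valued dynamics: a well-posed level-set equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bokanowski, Forcadel, and Zidani described capture basins under state constraints, with no controllability assumption, by the unique continuous viscosity solution of an obstacle problem. Their theorem needs dynamics that are Lipschitz in the state. We remove this requirement. We consider any upper semicontinuous differential inclusion with nonempty compact convex values and linear growth, with one or two players, and arbitrary closed target and constraint sets. We show that the capture basin is the set $\{\vartheta\le0\}$, where $\vartheta$ is the unique viscosity solution of an obstacle problem whose Hamiltonian depends on the unknown. This function is 1-Lipschitz in the state at all times. For one player and continuous, possibly nonconvex, dynamics, $\{\vartheta<0\}$ is exactly the set of points that can be captured robustly by feedback. The capture basin then lies between $\{\vartheta<0\}$ and $\{\vartheta\le 0\}$, and it need not be a Borel set. For bounded dynamics, a monotone scheme converges to $\vartheta$ at order $1/2$, with an explicit constant that involves no regularity of the dynamics.

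**Key words.** capture basin, state constraints, discontinuous dynamics, level-set method, Hamilton–Jacobi equations, two-player games, error estimates

**AMS subject classifications.** 93B03, 49L25, 34A60, 49N70, 65M15

## 1. Introduction

This paper is about the level-set description of reachable sets under state constraints, for systems that are not assumed to be controllable or continuous in the state.

To fix ideas, take one player and the system

$$\dot y(s)\in F(y(s))\quad\text{for a.e. }s\ge0,\qquad y(0)=x,\tag{1.1}$$

for instance with $F(x)=f(x,A)$. Given closed sets $C,K\subset\mathbb R^d$, the capture basin $\mathrm{Cap}_C(t)$ consists of the points from which some solution remains in $K$ on $[0,t]$ and is in $C$ at time $t$. Choose Lipschitz functions with $C=\{\vartheta_0\le0\}$ and $K=\{g\le0\}$, and put

$$J_t(y):=\max\Big(\vartheta_0(y(t)),\ \max_{0\le s\le t}g(y(s))\Big),\qquad \vartheta^\flat(x,t):=\inf\{J_t(y):\ y\text{ solves (1.1)}\}.\tag{1.2}$$

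Bokanowski, Forcadel, and Zidani [7, Theorems 1 and 2] proved that $\mathrm{Cap}_C(t)=\{\vartheta^\flat(\cdot,t)\le0\}$ and that $\vartheta^\flat$ is the unique continuous viscosity solution of

$$\min\big(\partial_tw+h(x,Dw),\ w-g\big)=0,\qquad w(\cdot,0)=\max(\vartheta_0,g),\tag{1.3}$$

where $h(x,p):=\max_{q\in F(x)}(-q\cdot p)$. They assume that $f$ is Lipschitz in $x$ and that $f(x,A)$ is convex.

This approach has been developed for general state-constrained optimal control [1], for reach-avoid games [23], and for moving targets and obstacles [13]. Recently, Hirsch et al. clarified the role of convexity in the level-set identity for games [16] and unified the usual reachability tasks under weak assumptions on the data [17]. In all these works the dynamics is at least locally Lipschitz in the state. Such a condition cannot just be dropped, because (1.3) may have no continuous solution for a Hölder vector field (Example 1).

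Two theories address less regular dynamics. Viability theory treats upper semicontinuous inclusions [2], and it identifies the minimal time function as the smallest lower semicontinuous supersolution of an equation [10]. This is an extremality property of a possibly discontinuous function. The theory of discontinuous Hamiltonians does give uniqueness, but under structural conditions on the discontinuities, usually combined with controllability or transversality; see [4, 12, 14].

We obtain existence, uniqueness, and Lipschitz regularity with no such condition. The idea is to let the unknown set the scale at which the dynamics is read. Define

$$H(x,r,p):=\max_{|z-x|\le r}h(z,p)\ \ \text{if }r\ge0,\qquad H(x,r,p):=\inf_{|z-x|\le -r}h(z,p)\ \ \text{if }r\le0,$$

and replace (1.3) by

$$\min\big(\partial_t\vartheta+H(x,\vartheta,D\vartheta),\ \vartheta-g\big)=0,\qquad \vartheta(\cdot,0)=\max(\vartheta_0,g).\tag{1.4}$$

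The Hamiltonian is unchanged at the zero level. However irregular $h$ is, we have

$$H(x,r,p)\le H(x',r',p)\qquad\text{whenever }r'\ge r+|x-x'|,\tag{1.5}$$

and this inequality does the work of the Lipschitz assumption.

Suppose that $F$ has a closed graph, nonempty values, and linear growth, and that $\vartheta_0,g$ are bounded and 1-Lipschitz. We prove that (1.4) has exactly one viscosity solution, and that this solution is 1-Lipschitz in $x$. If $F$ has convex values, its nonpositive set is the capture basin. The same holds for two-player games. For one player and continuous $f$, we also identify its negative set, with no convexity assumption.

Several ingredients come from earlier work.

- Maximum costs go back to Barron and Ishii [6], and their use for constraints is taken from [7].
- Displacing the argument of the coefficients by a fixed amount is Krylov's method of shaking [22].
- The size of the smallest perturbation that permits a transition is used as a function in Pageault's Conley barriers [24].
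- Hamiltonians evaluated at a point shifted by the unknown occur in the equations for distance functions [5]. Level-set equations have also been modified, for regular velocities, to control the slope of the solution [15, 8].
- The compactness argument for strategies follows [9, 16], the feedback construction is the extremal aiming of Krasovskii and Subbotin [21], and the error analysis follows Crandall and Lions [11].

To our knowledge, equation (1.4) and its well-posedness for this class of dynamics are new.

Section 2 states the results, and section 3 proves them. Section 4 treats time-dependent data, and section 5 gives a scheme with an error estimate. The appendix shows that exact characterizations can fail without convexity or without a closed graph.

**Notation.** The norm $|\cdot|$ is Euclidean, $\mathbb B$ is the closed unit ball, co denotes the convex hull, and $r^\pm:=\max(\pm r,0)$. We abbreviate upper and lower semicontinuous as usc and lsc. We set $\psi(x):=\frac12\log(1+|x|^2)$.

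## 2. Main results

We treat one and two players together. The second player acts in a nonempty compact metric space $\mathcal B$, and *one player* means that $\mathcal B$ is a single point. We consider the following assumptions on $F:\mathbb R^d\times\mathcal B\rightrightarrows\mathbb R^d$.

**(A1)** $F$ has a closed graph and nonempty values, and there is $M>0$ such that $|q|\le M(1+|x|)$ for all $q\in F(x,b)$.

**(A2)** The values of $F$ are convex.

Under (A1), $F$ is usc with compact values. For one player, (A1) and (A2) hold for the Filippov and Krasovskii regularizations of any measurable vector field with linear growth.

**Definition 1.** Let $\Omega$ be a compact metric space and $G:\mathbb R^d\times\Omega\rightrightarrows\mathbb R^d$. An *input* is a measurable map $\omega:[0,\infty)\to\Omega$. A *$G$-strategy from $x$ on $[0,t]$* assigns to each input an absolutely continuous curve $y=Y[\omega]$ with

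$$y(0)=x,\qquad \dot y(s)\in G(y(s),\omega(s))\ \text{ for a.e. }s\in[0,t].$$

It must be *nonanticipative*: if $\omega=\tilde\omega$ a.e. on $[0,s]$, then $Y[\omega]=Y[\tilde\omega]$ on $[0,s]$.

Let $C,K\subset\mathbb R^d$ be closed. We define $\mathrm{Cap}_C(t)$ as the set of $x$ from which there is an $F$-strategy all of whose curves remain in $K$ on $[0,t]$ and end in $C$. For one player this is the set of section 1. For Lipschitz games with convex velocity sets, Definition 1 is equivalent to the usual definition by nonanticipative controls [16, Lemma 2].

Throughout the paper, $\vartheta_0$ and $g$ are 1-Lipschitz functions with

$$|\vartheta_0|\le R,\quad |g|\le R,\qquad C=\{\vartheta_0\le0\},\quad K=\{g\le0\}.\tag{2.1}$$

Truncated signed distances have these properties, so (2.1) does not restrict $C$ or $K$.

For $r\in\mathbb R$, put

$$\Omega_r:=\mathcal B\times r^-\mathbb B,\qquad F_r(x,(b,e)):=\operatorname{co}F(x+e+r^+\mathbb B,\,b)\quad\text{for }(b,e)\in\Omega_r.\tag{2.2}$$

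When $r>0$, the first player may use any velocity available within distance $r$ of the state. When $r<0$, the opponent may displace by up to $|r|$ the point at which the dynamics is evaluated.

An *$r$-strategy* is an $F_r$-strategy with inputs valued in $\Omega_r$. It is *winning* on $[0,t]$ if $J_t(Y[\omega])\le r$ for every input, where $J_t$ is given by (1.2). Let $W_r(t)$ be the set of points from which there is a winning $r$-strategy on $[0,t]$. Our level-set function is

$$\vartheta(x,t):=\inf\{r\in\mathbb R:\ x\in W_r(t)\}.\tag{2.3}$$

**Definition 2.** Consider one player with $F(x)=f(x,A)$, and let $t>0$. A point $x$ is *robustly capturable at time $t$* if there are $\delta>0$, $n\ge1$, and maps $a_0,\dots,a_{n-1}:\mathbb R^d\to A$ with the following property. With $s_k:=kt/n$, every absolutely continuous curve satisfying $y(0)=x$ and

$$\big|\dot y(s)-f\big(y(s),a_k(y(s_k))\big)\big|\le\delta\quad\text{for a.e. }s\in(s_k,s_{k+1}),\ \ 0\le k<n,\tag{2.4}$$

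satisfies $J_t(y)\le-\delta$.

**Theorem 1** (the capture basin). *Assume* (A1).

(i) *If* (A2) *holds, then $\mathrm{Cap}_C(t)=\{x:\vartheta(x,t)\le0\}$ for all $t\ge0$. Without* (A2), *the right-hand side is the capture basin of $\operatorname{co}F$.*

(ii) *Consider one player with $F(x)=f(x,A)$, where $A$ is compact metric and $f$ is continuous. Do not assume* (A2). *For $t>0$, we have $\vartheta(x,t)<0$ if and only if $x$ is robustly capturable at time $t$. In particular,*

$$\{\vartheta(\cdot,t)<0\}\subset\mathrm{Cap}_C(t)\subset\{\vartheta(\cdot,t)\le0\}.$$

For one player, the minimal time is $\mathcal T(x):=\inf\{t\ge0:x\in\mathrm{Cap}_C(t)\}$.

**Proposition 1.** *Under* (A1)–(A2), *$\mathcal T(x)=\inf\{t\ge0:\vartheta(x,t)\le0\}$. This infimum is attained when it is finite.*

The Hamiltonian associated with (2.2) is

$$H(x,r,p):=\inf_{\omega\in\Omega_r}\ \max_{q\in F_r(x,\omega)}(-q\cdot p).\tag{2.5}$$

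For one player it is the Hamiltonian of section 1.

**Theorem 2.** *Assume* (A1). *Then $|\vartheta|\le R$ and*

$$|\vartheta(x,t)-\vartheta(x',t)|\le|x-x'|,\qquad |\vartheta(x,t)-\vartheta(x,t')|\le M(1+R+|x|)\,|t-t'|.\tag{2.6}$$

*Moreover, $\vartheta$ is the unique viscosity solution (Definition 3) of*

$$\min\big(\partial_t\vartheta+H(x,\vartheta,D\vartheta),\ \vartheta-g(x)\big)=0,\qquad x\in\mathbb R^d,\ t>0,\tag{2.7a}$$

$$\vartheta(x,0)=\max(\vartheta_0(x),g(x)),\qquad x\in\mathbb R^d.\tag{2.7b}$$

*More precisely, $u\le\vartheta\le v$ for every usc subsolution $u$ and every lsc supersolution $v$, with no growth condition on $u$ or $v$.*

*Remark 1.* Solutions are understood in Ishii's sense for discontinuous Hamiltonians [18]. If $F$ is continuous, then so is $H$, and the definition is the standard one. Theorems 1 and 2 appear to be new in that case too.

### 2.1. Some comments

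Outside the Lipschitz class, equation (1.3) does have to be changed.

**Example 1.** Let $d=1$, $F(x)=\{2\operatorname{sign}(x)|x|^{1/2}\}$, $g\equiv-1$, and $\vartheta_0(x)=\max(-1,\min(1,-x))$. Thus $K=\mathbb R$ and $C=[0,\infty)$.

For $x\neq0$ the trajectory is $y_x(s)=\operatorname{sign}(x)(|x|^{1/2}+s)^2$. The field is smooth on each half-line, and in coordinates that follow its flow, (1.3) becomes $\min(\partial_tw,w+1)=0$. A continuous solution must therefore equal $\vartheta_0(y_x(t))$ for $x\ne0$. The one-sided limits at $x=0$ are $\pm\min(1,t^2)$, so (1.3) has no continuous solution.

Now let $-1\le r<1$. If $x\ge-r$, the first player has an $r$-strategy whose curves are nondecreasing. If $x<-r$, the constant displacement $e=-r^-$ forces the state to decrease. Hence $W_r(t)=[-r,\infty)$, and the solution of (2.7) is $\vartheta(x,t)=\vartheta_0(x)$.

For Lipschitz systems, the new function has the same sign as the old one, so the characterization of [7] is recovered.

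**Proposition 2.** *In the setting of Theorem 1(ii), assume also* (A2) *and that $f$ is $L$-Lipschitz in $x$. Then $\vartheta(x,t)$ lies between $e^{-Lt}\vartheta^\flat(x,t)$ and $\vartheta^\flat(x,t)$.*

Finally, neither convexity nor closedness of the graph can be deleted from the identity in Theorem 1(i), whatever continuous function is used in place of $\vartheta$.

**Proposition 3.** (i) *There are a four-point set $A\subset\mathbb R^4$ and closed sets $C\subset K\subset\mathbb R^4$ such that, for the system $\dot y\in A$, the set $\mathrm{Cap}_C(2)$ is not Borel.*

(ii) *There are a bounded Borel vector field on $\mathbb R^2$ and a closed target such that, with $K=\mathbb R^2$, the set $\mathrm{Cap}_C(1)$ is not closed.*

## 3. Proofs of the main results

We assume (A1) throughout this section. By compactness and Carathéodory's theorem, the map

$$(x,b,e,\rho)\mapsto\operatorname{co}F(x+e+\rho\mathbb B,b),\qquad\rho\ge0,\tag{3.1}$$

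has a closed graph. It is locally bounded, and hence usc. The elements of $F_r(x,\omega)$ have norm at most $M(1+|x|+|r|)$. By Gronwall's lemma, the curves of an $r$-strategy from $x$ therefore satisfy

$$|\dot y(s)|\le M(1+|x|+|r|)\,e^{Ms}.\tag{3.2}$$

**Lemma 1.** *Let $G:\mathbb R^d\times\Omega\rightrightarrows\mathbb R^d$ have a closed graph, nonempty convex values, and linear growth.*

(i) *Let $Y_n$ be nonanticipative maps from inputs to curves on $[0,t]$ that start at $x$ and have a common Lipschitz constant. Suppose that, whenever a subsequence of $y_n=Y_n[\omega]$ converges uniformly to a curve $y$,*

$$\operatorname{dist}\big(\dot y_n(s),G(y(s),\omega(s))\big)\to0\quad\text{for a.e. }s$$

*along that subsequence. Then there is a $G$-strategy $Y$ such that each $Y[\omega]$ is a uniform cluster point of $(Y_n[\omega])_n$.*

(ii) *There is a $G$-strategy from every $x$ on every $[0,t]$.*

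*Proof.* (i) All the curves lie in one compact subset of $C([0,t];\mathbb R^d)$. Fix a free ultrafilter on $\mathbb N$, and let $Y[\omega]$ be the limit of $Y_n[\omega]$ along it. The same ultrafilter is used for all inputs, so $Y$ is nonanticipative.

For a given $\omega$, some subsequence of $y_n=Y_n[\omega]$ converges uniformly to $y=Y[\omega]$. Its derivatives converge weakly in $L^2$. By Mazur's lemma, convex combinations of their tails converge a.e. to $\dot y$. The distance to the closed convex set $G(y(s),\omega(s))$ is a convex function, so $\dot y(s)\in G(y(s),\omega(s))$ a.e.

(ii) Let $\gamma(y,\omega)$ be the element of least norm of $G(y,\omega)$. Since $|\gamma|$ is lsc, the graph of $\gamma$ is Borel, and so $\gamma$ is a Borel map. Define $y_n=Y_n[\omega]$ by

$$y_n(0)=x,\qquad\dot y_n(s)=\gamma\big(y_n(\lfloor ns\rfloor/n),\omega(s)\big).$$

These maps are nonanticipative, and linear growth gives a common Lipschitz constant. The remaining hypothesis of (i) holds because $G$ is usc. ∎

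The next lemma is the basic observation: a translation of the state can be paid for by an equal increase of the level.

**Lemma 2.** *Let $k\in\mathbb R^d$ and $r'\ge r+|k|$. There is a continuous map $\pi:\Omega_{r'}\to\Omega_r$ such that*

$$F_r(y,\pi(\omega))\subset F_{r'}(y+k,\omega)\qquad\text{for all }y\in\mathbb R^d,\ \omega\in\Omega_{r'}.\tag{3.3}$$

*Consequently, $W_r(t)+k\subset W_{r'}(t)$, and $H$ satisfies* (1.5).

*Proof.* Let $\pi(b,e'):=(b,e)$, where $e$ is the projection of $k+e'$ onto $r^-\mathbb B$. Then

$$|k+e'-e|=(|k+e'|-r^-)^+\le\big(r'-r+(r')^--r^-\big)^+=(r')^+-r^+.$$

Hence $y+e+r^+\mathbb B\subset y+k+e'+(r')^+\mathbb B$, which gives (3.3).

If $Y$ is a winning $r$-strategy from $x$, then $\omega\mapsto k+Y[\pi\circ\omega]$ is an $r'$-strategy from $x+k$. Its cost is at most $r+|k|\le r'$, because $\vartheta_0$ and $g$ are 1-Lipschitz.

Finally, (3.3) gives $H(x,r,p)\le\max_{q\in F_{r'}(x+k,\omega)}(-q\cdot p)$ for each $\omega\in\Omega_{r'}$. Taking the infimum over $\omega$ yields (1.5). ∎

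**Lemma 3** (sublevel sets and dynamic programming).

(i) *We have $|\vartheta|\le R$, $\vartheta\ge g$, and $\vartheta(\cdot,0)=\max(\vartheta_0,g)$. Moreover, $W_r(t)=\{\vartheta(\cdot,t)\le r\}$ for all $r$ and $t$.*

(ii) *Let $t,\sigma\ge0$. Then $\vartheta(x,t+\sigma)\le r$ if and only if there is an $r$-strategy $Y$ from $x$ on $[0,\sigma]$ such that, for every input,*

$$g(Y[\omega](s))\le r\ \text{ for }s\in[0,\sigma],\qquad\vartheta(Y[\omega](\sigma),t)\le r.$$

*Proof.* (i) An $R$-strategy exists from every point by Lemma 1(ii), and every $R$-strategy is winning. If $x\in W_r(t)$, then $r\ge g(x)\ge-R$. This gives the bounds, and the value at $t=0$ is immediate.

By Lemma 2 with $k=0$, the sets $W_r(t)$ increase with $r$. It remains to show that $x\in W_r(t)$ for $r=\vartheta(x,t)$. Take $r_n\downarrow r$ and winning $r_n$-strategies $Z_n$ from $x$. For an input $(\beta,e)$ valued in $\Omega_r$, let $e_n(s)$ be the projection of $e(s)$ onto $r_n^-\mathbb B$, and set $Y_n[\beta,e]:=Z_n[\beta,e_n]$.

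We have $e_n\to e$ pointwise and $r_n^+\to r^+$. By (3.2) and the upper semicontinuity of (3.1), Lemma 1(i) applies with $G=F_r$. The resulting $r$-strategy is winning, because $J_t$ is continuous under uniform convergence.

(ii) Let $Y$ be a winning $r$-strategy on $[0,t+\sigma]$, and fix $\omega$. Write $\omega\oplus\omega'$ for the input equal to $\omega$ before time $\sigma$ and to $\omega'(\cdot-\sigma)$ afterwards. Then $\omega'\mapsto Y[\omega\oplus\omega'](\sigma+\cdot)$ is a winning $r$-strategy from $Y[\omega](\sigma)$ on $[0,t]$. This proves necessity.

For sufficiency, use (i) to choose a winning $r$-strategy $Z_z$ on $[0,t]$ from each $z$ with $\vartheta(z,t)\le r$. Follow $Y[\omega]$ until time $\sigma$, and then follow $Z_z[\omega(\sigma+\cdot)]$ with $z=Y[\omega](\sigma)$. This map is nonanticipative and winning. ∎

**Proposition 4.** *The estimates* (2.6) *hold. If all elements of $F$ have norm at most $M$, then $\vartheta$ is $M$-Lipschitz in $t$.*

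*Proof.* The estimate in $x$ follows from Lemma 2. Let $\sigma>0$ and $N:=M(1+R+|x|)e^{M\sigma}$, or $N:=M$ in the bounded case. For $|r|\le R$, the curves of an $r$-strategy from $x$ remain within $N\sigma$ of $x$ on $[0,\sigma]$.

Lemma 3(ii) with $r=\vartheta(x,t+\sigma)$ gives a point $z$ with $|z-x|\le N\sigma$ and $\vartheta(z,t)\le r$. Hence $\vartheta(x,t)\le\vartheta(x,t+\sigma)+N\sigma$.

For the other direction, let $r:=\min(R,\vartheta(x,t)+N\sigma)$. Within distance $N\sigma$ of $x$ we have $g\le\vartheta(\cdot,t)\le r$. Any $r$-strategy then satisfies the condition of Lemma 3(ii), so $\vartheta(x,t+\sigma)\le r$. Subdividing the time interval removes the factor $e^{M\sigma}$. ∎

*Proof of Theorem 1.* (i) We have $F_0=\operatorname{co}F$, so by (2.1), $W_0(t)$ is the capture basin of $\operatorname{co}F$. The claim follows from Lemma 3(i).

(ii) We prove the two implications in turn.

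*Step 1. Robust capture implies $\vartheta<0$.* Let $\delta$ and $(a_k)$ be as in Definition 2. By (3.2), the curves of all $r$-strategies from $x$ on $[0,t]$ with $|r|\le1$ lie in one compact set. Choose $0<\delta'\le\min(\delta,1)$ such that $|f(y+e,a)-f(y,a)|\le\delta$ for all $y$ in this set, $|e|\le\delta'$, and $a\in A$.

On $[s_k,s_{k+1}]$, starting from the point $y_k$ already reached, use a strategy for $G(y,e):=\{f(y+e,a_k(y_k))\}$. One exists by Lemma 1(ii). The concatenation is a $(-\delta')$-strategy whose curves satisfy (2.4). It is therefore winning, and $\vartheta(x,t)\le-\delta'$.

*Step 2. $\vartheta<0$ implies robust capture.* Let $\rho:=-\vartheta(x,t)>0$, $\sigma:=t/n$, and $Z_k:=W_{-\rho}(t-s_k)$. These sets are closed, and they are nonempty by Lemma 3(ii). For $z\in\mathbb R^d$, choose a nearest point $P_k(z)\in Z_k$, and let $a_k(z)$ minimize

$$a\mapsto f(z,a)\cdot(z-P_k(z)).$$

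Let $y$ satisfy $y(0)=x$ and (2.4) with $\delta\le1$. Put $y_k:=y(s_k)$, $p:=y_k-P_k(y_k)$, and $d_k:=|p|$.

Suppose that $d_k\le\rho$. Then the constant displacement $e\equiv p$ is an admissible input at level $-\rho$. Lemma 3(ii) provides a curve $\xi$ on $[0,\sigma]$ with

$$\xi(0)=P_k(y_k),\qquad\dot\xi\in\operatorname{co}f(\xi+p,A),\qquad g(\xi)\le-\rho,\qquad\xi(\sigma)\in Z_{k+1}.$$

By linear growth, $y$ and $\xi+p$ lie in a compact set and have speeds at most $N$, where the set and $N$ do not depend on $n$, $k$, or $\delta$. Let $m$ be a modulus of continuity of $f(\cdot,a)$ on this set, uniform in $a$.

Both $y(s_k+\cdot)$ and $\xi+p$ start at $y_k$, so they remain within $N\sigma$ of it on $[0,\sigma]$. The choice of $a_k$ then gives, a.e.,

$$\big(\dot y(s_k+s)-\dot\xi(s)\big)\cdot p\le(2m(N\sigma)+\delta)\rho.$$

Expanding the square, we obtain for $0\le s\le\sigma$

$$|y(s_k+s)-\xi(s)|^2\le d_k^2+\sigma\kappa,\qquad\kappa:=2\rho(2m(N\sigma)+\delta)+4N^2\sigma.\tag{3.4}$$

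Choose $\delta\le\min(1,\rho/2)$ small and $n$ large so that $t\kappa\le\rho^2/4$. Since $d_0=0$, induction gives $d_k^2\le s_k\kappa\le\rho^2/4$ for all $k$, so the supposition $d_k\le\rho$ holds at each step.

By (3.4), $y$ remains within $\rho/2$ of $\{g\le-\rho\}$. It ends within $\rho/2$ of $Z_n\subset\{\vartheta_0\le-\rho\}$. Thus $J_t(y)\le-\rho/2\le-\delta$.

*Step 3. The inclusions.* Peano's theorem gives a curve for which the left-hand side of (2.4) vanishes. It solves (1.1) with a piecewise constant control. This proves the first inclusion. The second follows from (i), since $F\subset\operatorname{co}F$. ∎

*Proof of Proposition 1.* Apply Theorem 1(i) and the continuity of $\vartheta$. ∎

*Proof of Proposition 2.* The infimum defining $\vartheta^\flat$ is attained, by Lemma 1(i). We use four facts at the point $(x,t)$.

(a) A solution of (1.1) is an $r$-strategy for every $r\ge0$. Hence $\vartheta\le\max(\vartheta^\flat,0)$.

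(b) If $\vartheta\le0$, the input $e\equiv0$ gives $\vartheta^\flat\le\vartheta$.

(c) If $r:=\vartheta\ge0$, a winning curve $y$ satisfies $\operatorname{dist}(\dot y,F(y))\le Lr$. Filippov's theorem [3, Chapter 2, section 4] gives a solution of (1.1) within $Lr\int_0^te^{Ls}ds=r(e^{Lt}-1)$ of $y$. Hence $\vartheta^\flat\le e^{Lt}\vartheta$.

(d) If $\vartheta^\flat<0$, let $\alpha$ be an optimal control and $\delta:=-e^{-Lt}\vartheta^\flat$. For any input $e$ with $|e|\le\delta$, the solution of $\dot y=f(y+e,\alpha)$ from $x$ remains within $\delta(e^{Lt}-1)$ of the optimal trajectory. Its cost is thus at most $-\delta$, and so $\vartheta\le e^{-Lt}\vartheta^\flat$.

If $\vartheta^\flat>0$, then $\vartheta>0$ by (b), and we conclude by (a) and (c). If $\vartheta^\flat\le0$, we conclude by (a), (b), and (d). ∎

We turn to the equation. The Hamiltonian is nondecreasing in $r$ by (1.5). It is positively homogeneous in $p$, and

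$$|H(x,r,p)-H(x,r,p')|\le M(1+|x|+|r|)\,|p-p'|.\tag{3.5}$$

It is also usc, being the infimum over $(b,e)\in\mathcal B\times\mathbb B$ of the usc functions

$$(x,r,p)\mapsto\max\{-q\cdot p:\ q\in F(x+r^-e+r^+\mathbb B,b)\}.$$

Its lsc envelope is

$$H_*(x,r,p)=\sup_{\rho<r}H(x,\rho,p).\tag{3.6}$$

Indeed, for $\rho<r$, (1.5) gives $H(x',r',p')\ge H(x,\rho,p')$ whenever $(x',r')$ is near $(x,r)$. With (3.5), this proves "$\ge$" in (3.6). Letting $\rho\uparrow r$ proves "$\le$".

**Definition 3** (viscosity solution). An usc function $u:\mathbb R^d\times[0,\infty)\to\mathbb R$ is a *subsolution* of (2.7) if $u(\cdot,0)\le\max(\vartheta_0,g)$ and

$$\min\big(\partial_t\phi+H_*(x,u,D\phi),\ u-g\big)\le0$$

at every local maximum point of $u-\phi$ with $t>0$, for every $C^1$ function $\phi$. An lsc real-valued function $v$ is a *supersolution* if $v(\cdot,0)\ge\max(\vartheta_0,g)$ and

$$\min\big(\partial_t\phi+H(x,v,D\phi),\ v-g\big)\ge0$$

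at every local minimum point of $v-\phi$ with $t>0$. A *solution* is both a subsolution and a supersolution.

**Proposition 5** (comparison). *Let $u$ be a subsolution and $v$ a supersolution of* (2.7). *If at least one of them is bounded above, then $u\le v$.*

*Proof.* Let $R_1\ge R$ be an upper bound for $u$ or for $v$, and put $U:=\arctan u$ and $V:=\arctan v$. Suppose that $U>V$ at some point $(\bar x,\bar t)$, and fix $T>\bar t$. For $t\in[0,T)$ and $s\in[0,T]$, consider

$$\Phi(x,t,y,s):=U(x,t)-V(y,s)-\frac{|x-y|^2+|t-s|^2}{2\varepsilon}-\frac{\eta}{T-t}-\alpha\psi(x).$$

Fix $\eta>0$ and then $\alpha>0$ so small that

$$\mu:=\Phi(\bar x,\bar t,\bar x,\bar t)>0,\qquad \alpha M(R_1+3)<\eta/T^2.$$

The function $\Phi$ attains its maximum at some point $(x,t,y,s)$. As $\varepsilon\to0$, the point $x$ stays bounded, $t$ stays away from $T$, and $|x-y|+|t-s|\to0$. If $t$ or $s$ vanished along a sequence, semicontinuity would give $\mu\le U(x^*,0)-V(x^*,0)\le0$ at a limit point $x^*$, which is impossible. We may therefore fix $\varepsilon$ such that $t,s\in(0,T)$ and $|x-y|<\min(\mu,1)$.

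Composing a test function for $U$ or $V$ with $\tan$ gives a test function for $u$ or $v$, with derivatives multiplied by a positive number. By homogeneity, this factor cancels from the viscosity inequalities. With $p:=(x-y)/\varepsilon$ and $\tau:=(t-s)/\varepsilon$, we thus have

$$v(y,s)\ge g(y),\qquad\tau+H(y,v(y,s),p)\ge0.$$

Let $\rho:=v(y,s)+|x-y|$. Since $u(x,t)-v(y,s)\ge U(x,t)-V(y,s)\ge\mu$, we have

$$g(x)\le\rho<u(x,t),\qquad|\rho|\le R_1+1.$$

The subsolution inequality and (3.6) give

$$\tau+\frac{\eta}{(T-t)^2}+H(x,\rho,p+\alpha D\psi(x))\le0.$$

By (1.5), $H(y,v(y,s),p)\le H(x,\rho,p)$. Subtracting and using (3.5), we find

$$\frac{\eta}{T^2}\le\alpha M(2+R_1+|x|)\frac{|x|}{1+|x|^2}\le\alpha M(R_1+3),$$

a contradiction. ∎

*Proof of Theorem 2.* In view of Lemma 3(i) and Propositions 4 and 5, only the two viscosity inequalities remain to be checked. Let $\phi$ be $C^1$ with $\phi(x,t)=\vartheta(x,t)=:r_0$, where $t>0$. Write $\tau:=\partial_t\phi(x,t)$ and $p:=D\phi(x,t)$.

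*Supersolution.* Suppose that $\phi\le\vartheta$ near $(x,t)$. Fix a constant input $\omega\in\Omega_{r_0}$, and let $y$ be the response of a winning $r_0$-strategy. The first part of the proof of Lemma 3(ii) shows that, for small $\sigma>0$,

$$\phi(y(\sigma),t-\sigma)\le\vartheta(y(\sigma),t-\sigma)\le r_0=\phi(x,t).$$

Since $F_{r_0}$ is usc with compact convex values, $(y(\sigma)-x)/\sigma$ has a cluster point $q\in F_{r_0}(x,\omega)$ as $\sigma\to0$. It satisfies $\tau-q\cdot p\ge0$. As $\omega$ was arbitrary, $\tau+H(x,r_0,p)\ge0$. We already know that $r_0\ge g(x)$.

*Subsolution.* Suppose that $\phi\ge\vartheta$ near $(x,t)$ and that the inequality fails. By (3.6), there is $\rho$ with

$$g(x)<\rho<r_0,\qquad\eta:=\tau+H(x,\rho,p)>0.$$

Choose $r\in(\rho,r_0)$, and let $\Pi$ be the projection onto the ball $x+(r-\rho)\mathbb B$. For $\omega\in\Omega_r$, define

$$G(z,\omega):=\{q\in F_r(\Pi z,\omega):\ \tau-q\cdot p\ge\eta\}.$$

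These sets are nonempty, because $H(\Pi z,r,p)\ge H(x,\rho,p)$ by (1.5). They are convex and uniformly bounded, and $G$ has a closed graph. Let $Y$ be a $G$-strategy from $x$, given by Lemma 1(ii).

For small $\sigma$, all its curves remain in the ball on $[0,\sigma]$. Hence $Y$ is an $r$-strategy on this interval, and $g\le r$ along its curves. Uniformly in $\omega$,

$$\vartheta(Y[\omega](\sigma),t-\sigma)\le\phi(Y[\omega](\sigma),t-\sigma)\le r_0-\eta\sigma+o(\sigma).$$

Fix a small $\sigma$, and put $r':=\max(r,\,r_0-\eta\sigma/2)<r_0$. Restricted to inputs valued in $\Omega_{r'}\subset\Omega_r$, the map $Y$ is an $r'$-strategy. Lemma 3(ii) gives $\vartheta(x,t)\le r'$, a contradiction. ∎

## 4. Time-dependent state constraints

Moving sets were treated for Lipschitz dynamics in [7, 13, 17]. Here the dynamics may be discontinuous in both state and time. We do require a closed graph, so dynamics that are only measurable in time are not covered.

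Let $F(x,s,b)\subset\mathbb R^d$ have a closed graph and nonempty convex values, with elements of norm at most $M(1+|x|)$. Let $\mathcal K,\mathcal C\subset\mathbb R^d\times\mathbb R$ be closed, with sections $K_s$ and $C_s$. Choose $g$ and $\vartheta_0$ on $\mathbb R^{d+1}$ as in (2.1) for these two sets. Define $H(x,s,r,p)$ by (2.2) and (2.5), with the balls taken in $\mathbb R^{d+1}$.

**Theorem 3.** *Under these assumptions, the problem*

$$\min\big(\partial_t\vartheta-\partial_s\vartheta+H(x,s,\vartheta,D_x\vartheta),\ \vartheta-g\big)=0,\qquad\vartheta|_{t=0}=\max(\vartheta_0,g),$$

*has a unique viscosity solution, and it is 1-Lipschitz in $(x,s)$. We have $\vartheta(x,s,t)\le0$ if and only if, starting from $x$ at time $s$, the first player has a strategy ensuring that $y(\theta)\in K_\theta$ for all $\theta\in[s,s+t]$ and that $y(s+t)\in C_{s+t}$.*

*Proof.* The map $F\times\{1\}$ satisfies (A1)–(A2) on $\mathbb R^{d+1}$. Its perturbations (2.2) are $F_r\times\{1\}$, so its Hamiltonian at the covector $(p,p_s)$ is $H(x,s,r,p)-p_s$. Apply Theorems 1(i) and 2. ∎

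*Remark 2.* For one player, attainable sets are obtained by reversing time. Use the dynamics $(-F)\times\{-1\}$ and the target $D\times\{0\}$, with $D$ closed. The set attainable from $D$ at time $t$ under the constraints is then $\{x:\vartheta(x,t,t)\le0\}$.

## 5. Numerical scheme and error estimates

We return to the setting of section 2 and assume that all elements of $F$ have norm at most $M$. Then $H$ is $M$-Lipschitz in $p$.

Let $\mathcal G:=\Delta x\,\mathbb Z^d$ and $t_n:=n\Delta t$. Denote by $D^0$ the centered discrete gradient and by $\Lambda$ the standard $(2d+1)$-point discrete Laplacian. For $w:\mathcal G\to\mathbb R$, define the Lax–Friedrichs operators

$$\mathcal H_r[w](\xi):=H(\xi,r,D^0w(\xi))-\frac{M\Delta x}{2}\Lambda w(\xi),\qquad S_rw:=w-\Delta t\,\mathcal H_r[w].$$

The scheme is

$$v^0:=\max(\vartheta_0,g),\qquad v^{n}(\xi):=\min\{r\ge g(\xi):\ r\ge S_rv^{n-1}(\xi)\}.\tag{5.1}$$

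The function $r\mapsto r-S_rw(\xi)$ is strictly increasing and usc, and it tends to $+\infty$. So the minimum exists, and it can be found by scalar bisection at each node. We impose the condition

$$dM\Delta t\le\Delta x.\tag{5.2}$$

Then $S_r$ is order preserving. Indeed, the coefficient of $w(\xi)$ is $1-dM\Delta t/\Delta x\ge0$, and at each neighbor the diffusion term dominates the variation of $H$. Moreover, $S_r$ commutes with the addition of constants and fixes constants. By induction, $|v^n|\le R$.

**Theorem 4** (error estimate). *Assume* (A1), *that the elements of $F$ have norm at most $M$, and* (5.2). *Then, for all $n\ge0$,*

$$\sup_{\mathcal G}|v^n-\vartheta(\cdot,t_n)|\le E_n:=\sqrt{10\,M\,t_n\,(d\,\Delta x+M\Delta t)}.$$

*Remark 3.* The estimate of [7, Theorem 5] has the same order, but it needs a Hamiltonian that is Lipschitz in $x$. Theorem 4 gives the enclosures

$$\mathrm{Cap}_C(t_n)\cap\mathcal G\subset\{v^n\le E_n\}\subset W_{2E_n}(t_n).$$

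In the settings of Theorem 1, every node with $v^n<-E_n$ belongs to $\mathrm{Cap}_C(t_n)$. We claim no rate for the Hausdorff distance between these sets.

*Proof.* Fix $\bar n\ge1$ and $\varepsilon>0$. Let $\kappa:=M(d\Delta x+M\Delta t)$, and take $\eta>\kappa/(2\varepsilon)$. Put

$$\Theta(x,t):=\vartheta(x,t+2\varepsilon/M),\qquad t\ge-2\varepsilon/M.$$

This function solves (2.7a) for $t>-2\varepsilon/M$. By Proposition 4, it is 1-Lipschitz in $x$ and $M$-Lipschitz in $t$, and $|\Theta-\vartheta|\le2\varepsilon$ for $t\ge0$. Define

$$Q(x,t,\xi,s):=\frac{|x-\xi|^2+M^2|t-s|^2}{2\varepsilon},$$

$$\Psi^\pm:=\pm\big(\Theta(x,t)-v^n(\xi)\big)-Q(x,t,\xi,t_n)-\eta t_n-\alpha\psi(\xi),$$

for $x\in\mathbb R^d$, $t\ge-2\varepsilon/M$, $\xi\in\mathcal G$, and $0\le n\le\bar n$. Each of $\Psi^\pm$ attains its maximum. We claim that both maxima are at most $3\varepsilon$ when $\alpha>0$ is small.

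*Step 1. The maximum point.* Let $(x,t,\xi,n)$ be a maximum point of $\Psi^+$ or $\Psi^-$. Moving $x$ toward $\xi$, or $t$ toward $t_n$, and using the Lipschitz bounds, we get

$$|x-\xi|\le\varepsilon,\qquad M|t-t_n|\le\varepsilon.$$

In particular, $t>-2\varepsilon/M$. The same bounds give $\pm\Theta(x,t)-Q\le\pm\Theta(\xi,t_n)+\varepsilon$. If $n=0$, the maximum is therefore at most $3\varepsilon$.

Suppose from now on that the maximum exceeds $3\varepsilon$, so that $n\ge1$. With $(x,t)$ frozen, put

$$\chi^j(\zeta):=Q(x,t,\zeta,t_j)+\eta t_j+\alpha\psi(\zeta).$$

The first and second derivatives of $\psi$ are bounded, and $Q$ is quadratic. For each sign, with $p:=\pm(x-\xi)/\varepsilon$ and $\tau:=\pm M^2(t-t_n)/\varepsilon$, direct computation gives

$$\mp\frac{\chi^n(\xi)-\chi^{n-1}(\xi)}{\Delta t}+\mathcal H_r[\mp\chi^{n-1}](\xi)=\tau+H(\xi,r,p)\mp\Big(\eta-\frac{\kappa}{2\varepsilon}\Big)+O(\alpha).\tag{5.3}$$

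The error term is uniform in $r$ and in the maximum point.

*Step 2. The function $\Psi^+$.* Let $r:=v^n(\xi)$. Then $\Theta(x,t)>r+|x-\xi|\ge g(x)$. The subsolution inequality, (3.6), and (1.5) give $\tau+H(\xi,r,p)\le0$.

By maximality, $v^{n-1}\ge r+\chi^n(\xi)-\chi^{n-1}$ on $\mathcal G$. By (5.1) and monotonicity,

$$r\ge S_rv^{n-1}(\xi)\ge r+\chi^n(\xi)-\chi^{n-1}(\xi)-\Delta t\,\mathcal H_r[-\chi^{n-1}](\xi).$$

So the left-hand side of (5.3), with the upper signs, is nonnegative. Its right-hand side is negative for small $\alpha$, a contradiction.

*Step 3. The function $\Psi^-$.* Let $r:=\Theta(x,t)+|x-\xi|$. Then $g(\xi)\le r<v^n(\xi)$. The supersolution inequality and (1.5) give $\tau+H(\xi,r,p)\ge0$.

For $r'\in[r,v^n(\xi))$, minimality in (5.1) gives $r'<S_{r'}v^{n-1}(\xi)\le S_rv^{n-1}(\xi)$. Hence $v^n(\xi)\le S_rv^{n-1}(\xi)$.

By maximality, $v^{n-1}\le v^n(\xi)-\chi^n(\xi)+\chi^{n-1}$ on $\mathcal G$. Applying $S_r$ shows that the left-hand side of (5.3), with the lower signs, is nonpositive. Its right-hand side is positive for small $\alpha$, again a contradiction.

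*Step 4. Conclusion.* Evaluate $\Psi^\pm\le3\varepsilon$ at $(\xi,t_{\bar n},\xi,\bar n)$ for an arbitrary $\xi\in\mathcal G$. Letting $\alpha\to0$ and then $\eta\downarrow\kappa/(2\varepsilon)$, we obtain

$$|v^{\bar n}(\xi)-\vartheta(\xi,t_{\bar n})|\le5\varepsilon+\frac{\kappa t_{\bar n}}{2\varepsilon}.$$

The choice $\varepsilon=\sqrt{\kappa t_{\bar n}/10}$ gives the result. ∎

## Appendix. Capture basins without convexity or a closed graph

*Proof of Proposition 3.* (i) Write the points of $\mathbb R^4$ as $(u,z,w,s)$, and let

$$A:=\{0\}\times\{0,1\}\times\{-1,1\}\times\{1\}.$$

Let $D\subset[0,1]$ be the ternary Cantor set. Enumerate as $q_1,q_2,\dots$ its points whose expansion in the digits 0 and 2 contains only finitely many 2's. The set $D':=D\setminus\{q_1,q_2,\dots\}$ is homeomorphic to $\mathbb N^{\mathbb N}$, as one sees by recording the lengths of the blocks of zeros.

By Souslin's theorem, $[0,1]$ contains a non-Borel set $E$ that is a continuous image of $\mathbb N^{\mathbb N}$ [20, section 14]. Write $E=\varphi(D')$ with $\varphi$ continuous, and let $\Gamma$ be the closure of $\{(\varphi(z),z):z\in D'\}$. For $z\in D'$, continuity shows that $(u,z)\in\Gamma$ if and only if $u=\varphi(z)$.

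Let $I_n:=[1+2^{-n},1+2^{1-n}]$ for $n\ge1$. Define a continuous function on $D\times[1,2]$ by $\lambda(z,1):=0$ and

$$\lambda(z,s):=|z-q_n|\operatorname{dist}(s,\partial I_n)\quad\text{for }s\in I_n.$$

Consider the closed sets

$$K:=\{s\le1\}\cup\{1\le s\le2,\ (u,z)\in\Gamma,\ |w|\le\lambda(z,s)\},\qquad C:=K\cap\{s=2\}.$$

We show that $(u,0,0,0)\in\mathrm{Cap}_C(2)$ if and only if $u\in E$. A line section of a Borel set is Borel, so this proves (i).

Along an admissible trajectory from $(u,0,0,0)$, the first coordinate is constant and the last one equals the time. On $(1,2]$, the second coordinate is continuous with values in $D$, so it is a constant $z$. If $z=q_n$, then $w=0$ on $I_n$, contradicting $|\dot w|=1$ a.e. Hence $z\in D'$ and $u=\varphi(z)\in E$.

Conversely, let $u=\varphi(z)$ with $z\in D'$. On $[0,1]$, steer the second coordinate from 0 to $z$, and let $w$ return to 0 at time 1. Keep the second coordinate fixed afterwards. Since $|z-q_n|>0$, the interior of $I_n$ can be cut into countably many nonoverlapping closed intervals $I$ with

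$$|I|\le|z-q_n|\operatorname{dist}(I,\partial I_n).$$

Put $w(s):=\operatorname{dist}(s,\partial I)$ on each such $I$, and $w:=0$ at the remaining points of $[1,2]$. Then $w$ is 1-Lipschitz, $|\dot w|=1$ a.e., and $|w(s)|\le\lambda(z,s)$. This trajectory remains in $K$ and ends in $C$.

(ii) Let $f(x):=(1,0)$ if $x_2\ne0$, and $f(x):=(0,0)$ if $x_2=0$. For $C:=\{x_1\ge1\}$, we have $\mathrm{Cap}_C(1)=C\cup\{x_1\ge0,\ x_2\ne0\}$, which is not closed. ∎
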